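# Computational Limits of Non-Positional Graph Neural Networks That Are Contractive on All Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Scarselli, Gori, Tsoi, Hagenbuchner and Monfardini state that a graph neural network (GNN) whose state is a sum of messages, and whose global transition is a contraction, is universal in probability with one real number per node. We determine what such networks compute when contraction is required on every finite graph, even in a norm chosen separately for each graph. Every continuously differentiable message function must then follow a hidden schedule, in which each state coordinate is computed once, at a time determined by the node label. In particular, dimension one is not universal. On unlabelled graphs, dimension $s$ gives exactly $s$ rounds of colour refinement.

On connected graphs with at most $N$ nodes and independent uniform labels, the best success probability that can be guaranteed for all targets is exactly the probability that a random permutation of $N-1$ elements has fewer than $s$ descents. At fixed confidence, the optimal dimension is therefore $(1/2+o(1))N$. It is exactly $N-1$ for analytic message functions, and $(2-o(1))N$ without labels.

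We also study contraction with constant $\mu$ up to an even degree bound $\Delta$. For bounded Lipschitz messages, the same probability bound persists unless the output function has Lipschitz constant of order at least $\Delta/\mu$. For finite label sets, memory must fade exponentially if $\mu<1/2$, and need not fade if $\mu>\Delta/(2\Delta-2)$.

**Keywords:** Graph Neural Networks, Contraction Maps, State Dimension, Joint Spectral Radius, Eulerian Numbers.

## I. Introduction

The original graph neural network [2] attaches a state to each node and defines all the states by a fixed point equation. The equation is required to be a contraction, so that its solution exists and is unique. In the non-positional form of the model, the state of a node is a sum of messages from its neighbors.

The approximation theory of this model was developed by Scarselli et al. [1]. Their Theorem 3 asserts that any measurable function of the unfolding tree can be approximated in probability by a non-positional GNN, with any prescribed contraction constant and with state dimension $s=1$. No bound on the degrees is assumed. Contraction thus appears to cost nothing.

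Later work supports the view that small states suffice. Layered GNNs match colour refinement [5], [6]. One real feature is enough both for this purpose [4] and for approximation in probability on graphs of bounded size [3]. Recurrent GNNs that are given the graph size compute all computable functions invariant under colour refinement [7]. None of these results imposes contraction. In the other direction, the width lower bounds of [8], [9] count bits, so they do not apply to exact real states.

Contraction itself has been studied mainly in prescribed norms. The closest result that we know is due to Li et al. [10, Appendix A], who show that a scalar model on a cycle, contractive in the Euclidean norm, forgets distant labels exponentially fast. Gu et al. [11] give sufficient conditions for well-posedness that depend on the spectrum of the input graph.

In this paper, we ask how much of the theorem of [1] can hold when a single network must be a contraction on all graphs. The answer is that the state dimension acts as a depth: a node with $s$ coordinates can update exactly $s$ times. Labels can help by making different nodes update at different times. We compute the exact value of this help for random labels, and we show that it is unavailable to analytic networks, including sigmoidal ones. The lower bounds allow exact real arithmetic, message functions of any complexity, and arbitrary norms.

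These results show that Theorem 3 of [1] is false if contraction is required on the whole domain and the domain contains all graphs. The proof in [1] establishes contraction up to a degree bound that depends on a finite sample of graphs. We do not contradict that weaker statement, and Theorem 5 below measures its cost.

Several of our tools are classical. The structure theorem is related to Levitzki's theorem on semigroups of nilpotent matrices [12] and to the triangularization of maps with strongly nilpotent Jacobian [13]. Its proof uses the joint spectral radius [14], [15], families of norms indexed by the vertices of a graph [16], and ellipsoidal approximation of norms [17], [18]. The link between descents and sums of uniform variables is in [19], and the coding of multisets by sums follows ideas in [1], [4], [5].

Section II describes the model, and Section III states the results. Section IV gives examples, Section V contains the proofs, and Section VI concludes.

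## II. Graph neural networks

### A. Notation

Graphs are finite, simple and undirected. A node $n$ has neighbors $\mathrm{ne}[n]$ and a label $l_n$ in a set $L\subseteq\mathbb R^l$. Edges carry no labels. If $L$ is a single point, the graphs are *unlabelled*. A *pattern* is a pair $(G,n)$, where $n$ is a node of $G$. We write $[s]=\{1,\dots,s\}$, and $|\cdot|$ is the Euclidean norm or its operator norm. The spectral radius of a matrix $M$ is $\mathrm{sr}(M)$.

The *unfolding tree of height $d$* is defined by

$$T_n^{(0)}=\mathrm{Tree}(l_n),\qquad T_n^{(d)}=\mathrm{Tree}\big(l_n,\{\!\{T_u^{(d-1)}:u\in \mathrm{ne}[n]\}\!\}\big).$$

Here $\mathrm{Tree}$ builds an unordered tree from a root label and a multiset of subtrees. This is the tree $T_n^{d+1}$ of [1]. It carries the same information as the colour of $n$ after $d$ rounds of colour refinement [3]. Two patterns are *unfolding equivalent* if these trees agree for all $d$.

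### B. The model

A GNN of *state dimension* $s$ consists of continuously differentiable functions $h:\mathbb R^l\times\mathbb R^s\times\mathbb R^l\to\mathbb R^s$ and $g:\mathbb R^s\times\mathbb R^l\to\mathbb R$. Its equations are those of the non-positional form in [1]:

$$x_n=\sum_{u\in \mathrm{ne}[n]}h(l_n,x_u,l_u),\qquad \varphi(G,n)=g(x_n,l_n). \tag{1}$$

We write the state equations as $x=F(x)$, and put

$$H(a,x,b)=\frac{\partial h}{\partial x}(a,x,b).$$

**Definition 1: CONTRACTIVE GNNS**

Let $0<\mu<1$. A GNN is *$\mu$-contractive on $G$* if some norm satisfies $\|F(x)-F(x')\|\le\mu\|x-x'\|$ for all $x,x'$. The norm may depend on $G$ and on its labels.

The GNN is *contractive over $L$* if, on each graph with labels in $L$, it is $\mu$-contractive for some $\mu<1$ that may depend on the graph.

For even $\Delta\ge2$, it is *$(\mu,\Delta)$-contractive over $L$* if it is $\mu$-contractive on each graph with labels in $L$ and degrees at most $\Delta$. ■

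On a graph where the GNN is contractive, the unique solution of $x=F(x)$ is called the *stable state*.

*Remark 1:* The results concern the plain sum in Eq. (1) and, as in [1], contraction on the entire state space. They do not cover positional or degree-normalized models. The theorem of [1] also asks for uniformly bounded stable states. Our lower bounds do not need this condition, and the states in our constructions may grow with the degree. ■

## III. Computational limits of contractive GNNs

We first describe the structure that contraction imposes on $h$. All proofs are in Section V.

**Definition 2: SCHEDULES**

A *schedule* on a finite label set $A$ assigns real times $t(a,1)<\dots<t(a,s)$ to each $a\in A$.

The function $h$ *follows* $t$ if each $a\in A$ has an orthonormal basis $e_{a,1},\dots,e_{a,s}$ of $\mathbb R^s$ with the following property. For all $a,b\in A$ and $i\in[s]$, the number $\langle e_{a,i},h(a,x,b)\rangle$ depends on $x$ only through the coordinates $\langle e_{b,j},x\rangle$ with $t(b,j)<t(a,i)$.

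We call $h$ *scheduled over $L$* if it follows some schedule on every finite subset of $L$. ■

**Theorem 1: CONTRACTION FORCES A SCHEDULE**

1. If a GNN is contractive over $L$, then $h$ is scheduled over $L$. It is enough that $\mathrm{sr}(\partial F/\partial x)\le1$ at every state of every graph with labels in $L$.
2. If $h$ is scheduled over $L$, then the iterate $F^{qs}$ is constant on every graph with $q$ distinct labels from $L$. If also $H(a,\cdot,b)$ is bounded for each $a,b\in L$, then the GNN is $\mu$-contractive on every such graph, for every $\mu\in(0,1)$. ■

A schedule determines which part of the unfolding tree a node can see.

**Definition 3: SCHEDULED TREES**

Fix a schedule $t$, and let $y\in\mathbb R\cup\{\infty\}$. If $l_n$ has no time below $y$, put $V_n(y)=\mathrm{Tree}(l_n)$. Otherwise, let $y'$ be its largest time below $y$, and put

$$V_n(y)=\mathrm{Tree}\big(l_n,\{\!\{V_u(y'):u\in\mathrm{ne}[n]\}\!\}\big).$$

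In this case we say that $n$ is *expanded at time $y'$*. The *scheduled tree* of $n$ is $V_n^t=V_n(\infty)$. ■

**Theorem 2: FINITE LABEL SETS**

Let $L$ be finite, and let $\tau$ be a real function on all patterns with labels in $L$. Some GNN of dimension $s$, contractive over $L$, implements $\tau$ exactly if and only if

$$\tau(G,n)=\kappa(V_n^t)$$

for some schedule $t$ with $s$ times per label and some function $\kappa$. In that case $h$ and $g$ can be chosen infinitely differentiable. ■

**Corollary 1: UNLABELLED GRAPHS**

The GNNs of dimension $s$ that are contractive on all unlabelled graphs implement exactly the functions of $T_n^{(s)}$. The least $s$ for which they approximate every function preserving unfolding equivalence, in probability under every distribution on patterns with at most $N$ nodes, is $(2-o(1))N$. ■

In [1], random labels are used to remove the restriction to functions preserving unfolding equivalence. We now find the exact power of the model in that setting.

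**Definition 4: RANDOMLY LABELLED PROBLEMS**

A *randomly labelled problem of size $N$* consists of a distribution on connected unlabelled patterns with at most $N$ nodes, and a measurable real target $\tau$ on labelled patterns that is invariant under isomorphism. A pattern is drawn from the distribution, and its nodes receive independent uniform labels in $[0,1]$.

The *path problem with $Q$ classes* uses the path $v_0,v_1,\dots,v_{N-1}$, the node $n=v_{N-1}$, and the target $\tau_Q=\lfloor Q\,l_{v_0}\rfloor$. ■

The labels are almost surely distinct, so the unfolding tree determines the pattern. Unfolding equivalence is therefore no obstacle in these problems.

Let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$, and define

$$E(k,s)=P(U_1+\dots+U_k\le s).$$

A classical identity [19] states that

$$E(k,s)=\frac1{k!}\sum_{j=0}^{s-1}A(k,j),$$

where the Eulerian number $A(k,j)$ counts the permutations of $k$ elements with $j$ descents.

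**Theorem 3: THE OPTIMAL PROBABILITY OF APPROXIMATION**

Let $N\ge2$, $s\ge1$ and $E=E(N-1,s)$.

1. On the path problem of size $N$ with $Q$ classes, every GNN of dimension $s$ that is contractive over $[0,1]$ satisfies
$$P\big(|\tau_Q-\varphi|<\tfrac12\big)\le E+\frac{1-E}{Q}.$$
2. For every randomly labelled problem of size $N$ and all $\varepsilon,\delta>0$, some infinitely differentiable GNN of dimension $s$, contractive over $\mathbb R$, satisfies
$$P(|\tau-\varphi|<\varepsilon)\ge E-\delta .$$

Hence the infimum, over these problems and over $\varepsilon$, of the best achievable success probability is exactly $E(N-1,s)$. ■

In [1], smooth functions are replaced by feedforward networks without increasing the state dimension. This step also fails when contraction is required on all graphs.

**Theorem 4: CONNECTIONIST IMPLEMENTATION**

1. Suppose that $L$ has nonempty interior, that $h$ is real analytic on its whole domain, and that the GNN is contractive over $L$. Then $F^s$ is constant on every graph, and $\varphi(G,n)$ is a function of $T_n^{(s)}$.
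2. Let $s\ge N-1$. For every randomly labelled problem of size $N$ and all $\varepsilon,\delta>0$, some GNN of dimension $s$, contractive over $\mathbb R$, satisfies $P(|\tau-\varphi|<\varepsilon)\ge1-\delta$ with $h$ and $g$ given by networks with one logistic hidden layer and linear outputs. ■

**Corollary 2: THE OPTIMAL STATE DIMENSION**

Fix $\lambda\in(0,1)$, and let $z_\lambda$ be the standard normal $\lambda$-quantile. Consider the least $s$ for which GNNs contractive over $[0,1]$ solve every randomly labelled problem of size $N$, to every accuracy, with probability at least $\lambda$. It equals

$$\frac N2+z_\lambda\sqrt{\frac N{12}}+o(\sqrt N).$$

If $h$ must be analytic, it equals $N-1$ for every $N\ge2$. ■

These limits have quantitative versions for bounded degrees. For $K\ge1$, call a GNN *$K$-bounded* if $|h|\le K$ and $|H|\le K$ on $L\times\mathbb R^s\times L$.

**Theorem 5: BOUNDED DEGREES**

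Consider $K$-bounded, $(\mu,\Delta)$-contractive GNNs of dimension $s$.

1. Let $L=[0,1]$ and $N\ge2$. There is $c=c(N,s,K)>0$ such that, if $g$ is $\Lambda$-Lipschitz in the state with $1\le\Lambda\le c\Delta/\mu$, then on the path problem
$$P\big(|\tau_Q-\varphi|<\tfrac14\big)\le E(N-1,s)+\frac{1-E(N-1,s)}{Q}.$$
2. Let the graphs be unlabelled, and let $k\ge s$. Compare the stable state at an endpoint of the $k$-node path with that at an endpoint of the $(k+1)$-node path. The supremum of their distance over all these GNNs is
$$\Theta\big((\mu/\Delta)^{k-s}\big),$$
with constants depending only on $k$, $s$ and $K$. ■

Thus, in the second task, each missing coordinate costs one factor $\Delta/\mu$ in the sensitivity of the output function. The theorem also applies to $\Delta=2$ and small $\mu$, where all graphs are unions of paths and cycles.

Finally, we ask whether the fading memory observed in [10] holds in arbitrary norms.

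**Theorem 6: A THRESHOLD AT ONE HALF**

1. Let $L$ be finite and $\mu<1/2$. For each $(\mu,\Delta)$-contractive GNN there are $C$ and $\zeta<1$ with the following property. If two patterns with degrees at most $\Delta$ have equal unfolding trees of height $d$, then the stable states of their distinguished nodes differ by at most $C\zeta^d$.
2. Let $\Delta/(2\Delta-2)<\mu<1$. There are a $(\mu,\Delta)$-contractive GNN, with $s=1$ and four labels, and a number $z>0$ such that, for every $d$, two such patterns have stable states $0$ and $z$. ■

## IV. Examples

The following examples are exact consequences of the theorems. No experiments are involved.

### A. Neighbors and second order neighbors

The constant message $h=1$ computes the degree of a node, which is the neighbors problem of [1]. On unlabelled graphs, a contractive GNN with $s=1$ can compute nothing beyond functions of the degree. This case is elementary. On a $d$-regular graph, the Jacobian at the constant state $z$ has the eigenvalue $d\,h'(z)$. Contraction for all $d$ forces $h'=0$.

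Now give probability $1/2$ to an endpoint of the two-node path, and $1/2$ to an endpoint of the three-node path. Let $\tau$ count the nodes at depth two in the unfolding tree. Its values are $1$ and $2$, while the outputs coincide. The error is at least $1/2$ with probability at least $1/2$. This contradicts Theorem 3 of [1] on the domain of all unlabelled graphs.

Requiring contraction only almost surely does not help, because every graph can be given a small positive probability. By Corollary 1, paths with $s+1$ and $s+2$ nodes give a counterexample for any other fixed dimension $s$.

### B. Small graphs with random labels

Table I lists the optimal probabilities of Theorem 3. For $s=1$, the value is $1/(N-1)!$.

**TABLE I.** The optimal guaranteed success probability $E(N-1,s)$.

| | $s=1$ | $s=2$ | $s=3$ | $s=4$ | $s=5$ |
|---|---|---|---|---|---|
| $N=3$ | 1/2 | 1 | 1 | 1 | 1 |
| $N=4$ | 1/6 | 5/6 | 1 | 1 | 1 |
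| $N=5$ | 1/24 | 12/24 | 23/24 | 1 | 1 |
| $N=6$ | 1/120 | 27/120 | 93/120 | 119/120 | 1 |

For example, take the path problem with $N=6$ and two classes. With $s=4$, smooth contractive GNNs approach accuracy $119/120$ or better, while analytic ones cannot exceed $1/2$.

## V. Proofs

### A. Proof of Theorem 1: CONTRACTION FORCES A SCHEDULE

Norms chosen on different graphs cannot be compared, but traces can. We use traces to isolate a single product of local Jacobians, and then build norms that depend only on the labels.

#### A.1 Preliminary results

A *ring of width $m$ and length $k\ge3$* has $k$ groups of $m$ nodes, indexed by $\mathbb Z_k$. Every node of group $p$ is joined to every node of groups $p\pm1$. The ring is $2m$-regular.

**Lemma 1:** Suppose that $\mathrm{sr}(\partial F/\partial x)\le\mu$ at every state of every ring of width $m$ with labels in $L$. For $k\ge1$, labels $a_p\in L$ and vectors $z_p\in\mathbb R^s$, $p\in\mathbb Z_k$, the product

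$$\Pi=H(a_0,z_1,a_1)\,H(a_1,z_2,a_2)\cdots H(a_{k-1},z_0,a_0)$$

satisfies $\mathrm{sr}(\Pi)\le(\mu/m)^k$.

*Proof:* First let $k\ge3$. On the ring of length $3k$, give group $p$ the label $a_{p\bmod k}$ and the state $z_{p\bmod k}$. On complex vectors that are constant on groups, the Jacobian acts by

$$(Jv)_p=mH(a_p,z_{p+1},a_{p+1})v_{p+1}+mH(a_p,z_{p-1},a_{p-1})v_{p-1}.$$

For each cube root of unity $\omega$, the vectors with $v_{p+k}=\omega v_p$ form an invariant space of dimension $ks$. The restriction $J_\omega$ to this space satisfies $|\mathrm{tr}\,J_\omega^k|\le ks\mu^k$.

Expand this trace as a sum over closed walks of length $k$ on $\mathbb Z_k$. Such a walk has winding number $0$, $1$ or $-1$, and carries the corresponding power of $\omega$. There are exactly $k$ walks of winding number $1$. Each contributes $\omega m^k\,\mathrm{tr}\,\Pi$, by cyclicity of the trace. Hence

$$\mathrm{tr}\,J_\omega^k=\alpha+\omega\,k m^k\,\mathrm{tr}\,\Pi+\omega^{-1}\beta,$$

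where $\alpha,\beta$ do not depend on $\omega$. Multiplying by $\omega^{-1}$ and averaging over the three roots gives

$$|\mathrm{tr}\,\Pi|\le s(\mu/m)^k .$$

For arbitrary $k$, apply this bound to the data repeated $j\ge3$ times. It gives $|\mathrm{tr}\,\Pi^j|\le s(\mu/m)^{kj}$. The series $\sum_{j\ge0}\mathrm{tr}(\Pi^j)z^j$ equals $\sum_i(1-\lambda_i z)^{-1}$, where the $\lambda_i$ are the eigenvalues of $\Pi$. It has a pole at the reciprocal of each nonzero eigenvalue. Thus $\mathrm{sr}(\Pi)=\limsup_j|\mathrm{tr}\,\Pi^j|^{1/j}\le(\mu/m)^k$. ■

We use two published results.

- *The Berger–Wang theorem* [14]. Let $\Sigma$ be a bounded set of square matrices of a fixed size, and let $\Sigma^k$ be the set of products of $k$ members. Then
$$\lim_{k\to\infty}\ \sup_{\Pi\in\Sigma^k}|\Pi|^{1/k}=\limsup_{k\to\infty}\ \sup_{\Pi\in\Sigma^k}\mathrm{sr}(\Pi)^{1/k}.$$
- *John's theorem* [17]. For every norm on $\mathbb R^s$ there is a positive definite quadratic form $q$ with $\sqrt{q(v)}\le\|v\|\le\sqrt{s\,q(v)}$.

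**Lemma 2:** Assume the hypothesis of Lemma 1, and let $\rho>\mu/m$. Let $A\subseteq L$ be finite, and let $X\subseteq\mathbb R^s$ be a nonempty set such that $H$ is bounded on $A\times X\times A$.

1. There are norms $\|\cdot\|_a$ on $\mathbb R^s$, for $a\in A$, such that $\|H(a,x,b)v\|_a\le\rho\|v\|_b$ for all $a,b\in A$, $x\in X$ and $v$.
2. There are orthonormal bases $(e_{a,i})$, weights $w_{a,i}>0$ and a schedule $t$ with values in $[\,|A|s\,]$ such that
$$|\langle e_{a,i},H(a,x,b)e_{b,j}\rangle|\le\sqrt s\,\rho\,\frac{w_{a,i}}{w_{b,j}}\qquad(x\in X), \tag{2}$$
and such that $t(b,j)\ge t(a,i)$ implies $w_{b,j}\ge w_{a,i}$.

*Proof:* Regard $H(a,x,b)$ as an operator on $\bigoplus_{a\in A}\mathbb R^s$ that vanishes outside block $(a,b)$. These operators, for $x\in X$, form a bounded set $\Sigma$.

A nonzero product of $k$ members has a single nonzero block. If the block is off the diagonal, the product is nilpotent. Otherwise Lemma 1 applies to it. By the Berger–Wang theorem,

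$$\|v\|_*=\sup_{k\ge0}\ \sup_{\Pi\in\Sigma^k}\rho^{-k}|\Pi v|$$

is finite. It is a norm, and $\|Mv\|_*\le\rho\|v\|_*$ for $M\in\Sigma$. Its restrictions to the summands prove point 1.

Apply John's theorem to $\|\cdot\|_a$, and diagonalize the resulting form in an orthonormal basis:

$$q_a(v)=\sum_i\langle e_{a,i},v\rangle^2/w_{a,i}^2 .$$

Then

$$\frac{|\langle e_{a,i},H(a,x,b)e_{b,j}\rangle|}{w_{a,i}}\le\|H(a,x,b)e_{b,j}\|_a\le\rho\|e_{b,j}\|_b\le\frac{\sqrt s\,\rho}{w_{b,j}},$$

which is Eq. (2). Let $t$ rank the pairs $(a,i)$ by increasing weight, breaking ties arbitrarily. Finally, renumber each basis so that $t(a,\cdot)$ is increasing. ■

#### A.2 Construction of the schedule

Contraction in any norm bounds the spectral radius of the Jacobian by the contraction constant. So it suffices to prove point 1 of the theorem under the spectral hypothesis.

Fix a finite $A\subseteq L$. For each $m$, apply Lemma 2 with $\mu=1$, $\rho=2/m$ and $X=\{x:|x|\le m\}$. There are finitely many possible rankings, and the orthogonal group is compact. Along a subsequence, the ranking is therefore a fixed schedule $t$ and the bases converge.

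If $t(b,j)\ge t(a,i)$, the right side of Eq. (2) is at most $2\sqrt s/m$. In the limiting bases, the corresponding entry of $H(a,x,b)$ vanishes for every $x$. Hence $h$ follows $t$.

#### A.3 The converse

Take a schedule followed by $h$ on the $q$ labels of $G$. Call $(n,i)$ a *site*, with time $t(l_n,i)$ and coordinate $x_{n,i}=\langle e_{l_n,i},x_n\rangle$. Replace the times by ranks $1,\dots,qs$, breaking ties arbitrarily.

Each coordinate of $F(x)$ depends only on coordinates of smaller rank. By induction, the coordinates of $F^r(x)$ of rank at most $r$ do not depend on $x$. So $F^{qs}$ is constant.

Suppose that $|H|\le K$ for the labels of $G$, and that $G$ has $N$ nodes. For $0<\eta\le1$, the map $F$ has Lipschitz constant at most $NsK\eta$ in the norm

$$\|x\|=\max_{n,i}\eta^{t(l_n,i)}|x_{n,i}|.$$

This is below $\mu$ for small $\eta$. ■

### B. Proof of Theorem 2 and Corollary 1: FINITE LABEL SETS

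*Necessity.* By Theorem 1, $h$ follows a schedule $t$ on $L$. We claim that $V_n(y)$ determines the coordinates of the stable state $x_n$ whose times are below $y$. We use induction on the number of times of the schedule below $y$.

If $l_n$ has no time below $y$, there is nothing to prove. Otherwise let $y'$ be its largest such time. Each coordinate in question is a sum over $u\in\mathrm{ne}[n]$ of a function of $l_n$, $l_u$ and the coordinates of $x_u$ with times below $y'$. By induction, $V_u(y')$ determines these coordinates. This proves the claim, and $y=\infty$ gives necessity.

*Sufficiency.* We use the standard basis for every label, and define the components $h_i(a,\cdot,\cdot)$ in order of increasing $t(a,i)$. Call a subset of $[0,\infty)$ *sparse* if it has finitely many points in each bounded interval. We maintain two properties, for all nodes $n$ with label $a$ in all graphs:

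- the stable coordinate $x_{n,i}$ belongs to a fixed sparse set $S_{a,i}$;
- its value determines the multiset $\{\!\{V_u(t(a,i)):u\in\mathrm{ne}[n]\}\!\}$.

Fix $(a,i)$, and consider each $b\in L$. If $b$ has no time below $t(a,i)$, let $h_i(a,x,b)$ be a constant $\gamma_b\in[1,2]$. Otherwise, let $j$ be the largest index with $t(b,j)<t(a,i)$, and put

$$h_i(a,x,b)=\psi_b(x_j),\qquad \psi_b(z)=z+1+\sum_{\sigma\in S_{b,j}}\gamma_{b,\sigma}\chi_\sigma(z).$$

The $\chi_\sigma$ are nonnegative smooth bumps with disjoint, locally finite supports and $\chi_\sigma(\sigma)=1$. Each $\gamma_{b,\sigma}>0$ is small enough that $|\gamma_{b,\sigma}\chi_\sigma'|\le1$. Thus $|\psi_b'|\le2$.

The possible messages at a stable state are among the countably many numbers $\gamma_b$ and $\psi_b(\sigma)$. Each has its own parameter, which ranges over an interval. Choose the parameters one at a time, so that each number lies outside the rational span of the previous ones.

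A sum of these numbers then determines how many times each occurs. By induction, each message determines the tree $V_u(t(a,i))$ of its sender. This gives the second property. The numbers are at least $1$, and only finitely many lie below any bound. Their finite sums, with repetitions and including $0$, therefore form a sparse set $S_{a,i}$.

At the end, $(l_n,x_{n,s})$ determines $V_n^t$. Any function on a sparse set extends smoothly to $\mathbb R$, so some smooth $g$ returns $\kappa(V_n^t)$. Extend $h$ and $g$ in the label arguments by bumps around the points of $L$. The function $h$ follows $t$ and has bounded derivative in $x$. By Theorem 1, the GNN is contractive. ■

*Proof of Corollary 1:* With one label, $V_n^t=T_n^{(s)}$ for every schedule. This proves the first statement.

Two patterns with at most $N$ nodes each are unfolding equivalent if their trees of height $2N$ agree [1, Lemma 3]. So $s=2N$ suffices. Krebs and Verbitsky [20] construct pairs of unlabelled $N$-node patterns that colour refinement distinguishes, but only after $(2-o(1))N$ rounds. The uniform distribution on such a pair, with a target separating its two members, gives the lower bound. ■

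### C. Proof of Theorem 3: THE OPTIMAL PROBABILITY OF APPROXIMATION

#### C.1 A bound for all schedules

Call a tuple of labels $(a_1,\dots,a_k)$ *rising* for a schedule $t$ if

$$t(a_1,i_1)<t(a_2,i_2)<\dots<t(a_k,i_k)$$

for some indices $i_1,\dots,i_k\in[s]$.

**Lemma 3:** Let $\nu$ be the uniform probability on a closed cube $I\subset\mathbb R^l$, and let $B\subseteq I^k$ be relatively open. Suppose that every finite $A\subset I$ has a schedule for which all tuples in $B\cap A^k$ are rising. Then $\nu^k(B)\le E(k,s)$.

*Proof:* Let $|A|=q$, and draw $a_1,\dots,a_k$ independently and uniformly from $A$. Breaking ties in a schedule can only add rising tuples. We may therefore assume that its $qs$ times are $1/q,2/q,\dots,s$.

Put $Z_0=0$. Let $Z_p$ be the least time of $a_p$ that exceeds $Z_{p-1}$, or $\infty$ if there is none. The tuple is rising exactly when $Z_k\le s$.

A finite $Z_{p-1}$ is a multiple of $1/q$, so the interval $(Z_{p-1},Z_{p-1}+r]$ contains at most $qr$ times. The independent label $a_p$ owns one of them with probability at most $r$. Hence, for every real $y$,

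$$P(Z_p\le y)\le P(Z_{p-1}+U_p\le y)=\int_0^1P(Z_{p-1}\le y-u)\,du,$$

where $U_p$ is independent of the labels. By induction, $P(Z_k\le s)\le E(k,s)$.

So $B$ contains at most a fraction $E(k,s)$ of $A^k$. Now let $A$ run through finer and finer regular grids in $I$. The uniform measures on $A^k$ converge weakly to $\nu^k$. Since $B$ is open, $\nu^k(B)$ is at most the lower limit of these fractions. ■

#### C.2 The lower bound

Put $k=N-1$ and $a_p=l_{v_p}$. Let $B\subseteq[0,1]^k$ consist of the tuples $(a_1,\dots,a_k)$ for which the stable state of $v_k$ is a nonconstant function of $a_0\in[0,1]$. By Theorem 1, the stable state is $F^{Ns}(0)$. It is therefore continuous in the labels, and $B$ is open.

Let $A\subset[0,1]$ be finite. For each tuple in $B\cap A^k$, choose two values of $a_0$ that give different states at $v_k$. Add all these values to $A$, and take a schedule followed by $h$ on the enlarged finite set.

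Fix a tuple in $B\cap A^k$, and compare its two stable states. Call a site of $v_1,\dots,v_k$ *changed* if its two coordinates differ. Let $y_p$ be the earliest time of a changed site among $v_p,\dots,v_k$. This time exists because $v_k$ has a changed site.

For $p\ge2$, the equations of $v_p,\dots,v_k$ do not involve $v_0$. A changed site of one of these nodes must therefore have a changed site of strictly earlier time at a neighboring node. For a site attaining $y_p$, that node can only be $v_{p-1}$. Hence $y_p$ is attained at $v_p$, and $y_{p-1}<y_p$. It follows that $y_1$ is attained at $v_1$, and that the tuple is rising.

Lemma 3 now gives $\nu^k(B)\le E$. Outside $B$, the output does not depend on $a_0$. It is within distance less than $1/2$ of at most one integer, so the conditional success probability is at most $1/Q$. Therefore

$$P\big(|\tau_Q-\varphi|<\tfrac12\big)\le\nu^k(B)+\frac{1-\nu^k(B)}Q\le E+\frac{1-E}Q .$$

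#### C.3 The matching construction

*Step 1: DISCRETIZING THE TARGET*

By changing $\tau$ on an event of arbitrarily small probability, we may assume that it is bounded. Divide $[0,1]$ into $M$ equal cells, numbered $c=0,\dots,M-1$. On each connected unlabelled pattern with at most $N$ nodes, let $\tau_M$ be the average of $\tau$ over each product of cells.

There are finitely many such patterns up to isomorphism, and on each of them $\tau_M\to\tau$ in $L^1$. Moreover, $\tau_M$ depends only on the isomorphism type of the pattern labelled by cell numbers.

*Step 2: THE NETWORK*

On the set of cells, use the schedule

$$t(c,i)=i-1+c/M .$$

A tree labelled by cells *displays* a pattern as follows. The nodes are the cells that occur in the tree. The edges are the pairs of cells of a parent and a child. The distinguished node is the cell of the root.

Let $\kappa$ return the value of $\tau_M$ on the displayed pattern if this is simple and has at most $N$ nodes, and $0$ otherwise. Section V-B gives functions $\bar h,\bar g$ that implement $\kappa(V_n^t)$, with $\bar h$ following $t$.

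Choose smooth bumps $\beta_c$, supported in the interiors of the cells, and equal to $1$ on subintervals of total length $1-1/M$. Put

$$h(a,x,b)=\sum_{c,c'}\beta_c(a)\beta_{c'}(b)\,\bar h(c,x,c'),\qquad g(x,a)=\sum_c\beta_c(a)\,\bar g(x,c).$$

Give each label the times of its cell, and arbitrary times if it lies in the interior of no cell. Then $h$ is scheduled over $\mathbb R$ and has bounded derivative in $x$. By Theorem 1, the GNN is contractive over $\mathbb R$.

With probability tending to $1$ as $M\to\infty$, the labels of the input lie in distinct cells and in the subintervals where the bumps equal $1$. On this event, $\varphi=\tau_M$ as soon as every edge has an endpoint that is expanded somewhere in $V_n^t$. Indeed, the displayed pattern is then the input pattern labelled by cells.

*Step 3: THE PROBABILITY OF DISPLAYING EVERY EDGE*

Fix the unlabelled pattern $(G,n)$. The case of a single node is trivial. Otherwise, take a spanning tree rooted at $n$, and delete a leaf other than $n$. The remaining tree $R$ has $k'\le N-1$ nodes and contains an endpoint of every edge of $G$.

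When the cells are distinct, the times $t(c,i)$ of the nodes are ordered in the same way as the numbers $i-1+l_v$. We may use these numbers as the times.

Put $U_n=1-l_n$. For a node $v$ of $R$ with parent $u$, let $U_v$ be the fractional part of $l_u-l_v$. Revealing the labels from the root downwards shows that the $U_v$ are independent and uniform.

The root is expanded at time $s-U_n$. If $u$ is expanded at time $y$, then its child $v$ is expanded at time $y-U_v$, provided that this number is positive. Hence all nodes of $R$ are expanded whenever $\sum_{v\in R}U_v<s$. This event has probability $E(k',s)\ge E(N-1,s)$.

All the exceptional events above can be made arbitrarily unlikely, which proves point 2. The last assertion of the theorem follows by letting $Q\to\infty$ in point 1. ■

### D. Proof of Theorem 4 and Corollary 2: CONNECTIONIST IMPLEMENTATION

*Point 1.* Fix $z_1,\dots,z_s\in\mathbb R^s$ and a cube $I\subseteq L$. Consider the analytic matrix function

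$$\Pi(a_0,\dots,a_s)=H(a_s,z_s,a_{s-1})\cdots H(a_1,z_1,a_0).$$

Suppose that $h$ follows $t$ on a finite set. In the bases of Definition 2, entry $(i,j)$ of $H(a,z,b)$ vanishes unless $t(b,j)<t(a,i)$. So every tuple from this set with $\Pi\ne0$ is rising.

By Theorem 1 and Lemma 3, the open set $\{\Pi\ne0\}\cap I^{s+1}$ has probability at most $E(s+1,s)<1$. An analytic function that vanishes on a set of positive measure vanishes identically. Thus $\Pi=0$ for all labels and all $z_1,\dots,z_s$.

By the chain rule, each block of the Jacobian of $F^s$ is a sum of such products. Hence $F^s$ is constant, and the stable state is $F^s(0)$. An induction on $d$ shows that $F^d(0)_n$ is a function of $T_n^{(d)}$, which completes the proof.

*Point 2.* Repeat Steps 1 and 2 of Section V-C.3 with the schedule $t(c,i)=i$. The scheduled tree is now $T_n^{(s)}$. In a connected graph with at most $N$ nodes, every edge has an endpoint within distance $N-2\le s-1$ of $n$. Every edge is therefore displayed, and the success probability can be made arbitrarily close to $1$.

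In this construction, $h_1$ depends only on the labels, and $h_i$ depends only on the labels and $x_{i-1}$. Networks with one logistic hidden layer approximate continuous functions uniformly on compact sets [21]. Approximate $g$ and each $h_i$ by such networks, each using only the arguments of the function it replaces.

Placed side by side, the networks for the $h_i$ form a single network. It follows the same schedule and has bounded derivatives, so it is contractive over $\mathbb R$. As the approximations converge on compact sets, induction on $i$ shows that the stable coordinates converge uniformly on graphs with at most $N$ nodes and labels in $[0,1]$. The outputs then converge uniformly as well. ■

*Proof of Corollary 2:* By Theorem 3, $E(N-1,s)>\lambda$ is sufficient and $E(N-1,s)\ge\lambda$ is necessary. A uniform variable has mean $1/2$ and variance $1/12$, so the central limit theorem gives the first formula.

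For analytic $h$ and $s\le N-2$, Theorem 4 shows that the output on the path problem does not depend on $l_{v_0}$. The success probability is at most $1/Q$, which is below $\lambda$ for large $Q$. Dimension $N-1$ suffices by point 2 of Theorem 4. ■

### E. Proof of Theorem 5: BOUNDED DEGREES

#### E.1 An expansion over walks

Put $\theta=4\sqrt s\,\mu/\Delta$, and assume for now that $2s\theta\le1/2$. For a finite label set $A$, apply Lemma 2 with $m=\Delta/2$, $\rho=4\mu/\Delta$ and $X=\mathbb R^s$.

Consider two paths that share the nodes $v_1,\dots,v_k$, with labels $a_1,\dots,a_k\in A$. They differ only in the label or the presence of a further neighbor $v_0$ of $v_1$. Let $\xi=(\xi_1,\dots,\xi_k)$ be the difference of their stable states on the shared nodes. Subtracting the equations gives

$$\xi=J\xi+r . \tag{3}$$

Here $r$ is supported on $v_1$, with $|r|\le2K$. The only nonzero blocks of $J$ are those with $|p-p'|=1$. Block $(p,p')$ is the average of $H(a_p,\cdot,a_{p'})$ over the segment joining the two states of $v_{p'}$.

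In the bases of Lemma 2, the entry of $J$ leading from site $(v_{p'},j)$ to site $(v_p,i)$ has modulus at most

$$\min\Big\{K,\ \theta\,\frac{w_{a_p,i}}{w_{a_{p'},j}}\Big\}. \tag{4}$$

Call this number the *weight* of the step. The weight of a walk on the sites is the product of the weights of its steps.

Each row of $J$ has at most $2s$ nonzero entries. So $J$ has norm at most $2s\theta\le1/2$ in a weighted maximum norm, and $\xi=\sum_{\ell\ge0}J^\ell r$. Each coordinate of $\xi_k$ is thus at most $2K$ times the total weight of the walks that lead to its site from sites of $v_1$. There are at most $(2s)^\ell$ such walks of length $\ell$.

#### E.2 Random labels

Suppose that $(a_1,\dots,a_k)$ is not rising for the schedule of Lemma 2. Take a walk of length $\ell$ from a site of $v_1$ to a site of $v_k$. Erase closed subwalks until no site is repeated, leaving $\ell'<ks$ steps. The ratios in Eq. (4) cancel around a closed walk, so the erased steps have total weight at most $\theta^{\ell-\ell'}$.

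The times cannot increase strictly along the remaining walk. Otherwise its first visits to $v_1,\dots,v_k$ would show that the tuple is rising. Some remaining step therefore has weight at most $\theta$, and the others have weight at most $K$. The whole walk has weight at most $K^{ks}\theta^{1+\max\{0,\ell-ks\}}$. Summing over all walks gives

$$|\xi_k|\le C_1\theta,\qquad C_1=2\sqrt s\,K^{ks+1}(ks+2)(2s)^{ks}.$$

Now take $k=N-1$. Let $B$ consist of the tuples for which two values of $a_0$ give states of $v_k$ at distance greater than $C_1\theta$.

The stable state on the path is continuous in the labels. Indeed, the states are bounded, and along a convergent sequence of labellings every limit point solves the limiting equation, whose solution is unique. So $B$ is open, and Lemma 3 gives $\nu^k(B)\le E(k,s)$.

Choose $c$ so small that $1\le\Lambda\le c\Delta/\mu$ implies both $2s\theta\le1/2$ and $\Lambda C_1\theta\le1/2$. Outside $B$, the output varies by at most $1/2$ as $a_0$ varies. It then comes within distance less than $1/4$ of at most one integer. The last computation of Section V-C.2 proves point 1.

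#### E.3 Unlabelled paths

With one label, the weight in Eq. (4) depends only on the coordinate indices $i,j$. We may therefore erase closed subwalks of the sequence of indices, which leaves at most $s-1$ steps. A walk from $v_1$ to $v_k$ has length $\ell\ge k-1$ and weight at most $K^{s-1}\theta^{\ell-s+1}$. Hence

$$|\xi_k|\le2\sqrt s\,K^s\sum_{\ell\ge k-1}(2s)^\ell\theta^{\ell-s+1}\le4\sqrt s\,K^s(2s)^{k-1}\theta^{k-s}.$$

If $2s\theta>1/2$, the trivial bound $|\xi_k|\le2K$ gives the same estimate with another constant.

For the matching example, let $\sigma$ be the logistic function, $\gamma=1/(2s)$ and $\eta=\mu/\Delta$. With the convention $x_0=0$, put

$$h_i(x)=\gamma\sigma(x_{i-1})\quad(i<s),\qquad h_s(x)=\gamma\sigma(x_{s-1})+\eta\sigma(x_s).$$

This GNN is $1$-bounded. On graphs with degrees at most $\Delta$, the map $F$ has Lipschitz constant at most $\Delta(\gamma\eta+\eta)/4\le\mu$ in the norm $\max_{n,i}\eta^i|x_{n,i}|$.

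Subtract the state of the shorter path from that of the longer one, and use the standard basis. In Eq. (3), both $J$ and $r$ are then nonnegative, and $\xi=\sum_\ell J^\ell r$ converges in the norm just given. The first coordinate of $r$ at $v_1$ is at least $\gamma/2$. All stable coordinates on paths lie in $[0,2]$, where $\sigma'\ge1/10$.

The single walk

$$(v_1,1),(v_2,2),\dots,(v_s,s),(v_{s+1},s),\dots,(v_k,s)$$

therefore gives $|\xi_k|\ge(\gamma/2)(\gamma/10)^{s-1}(\eta/10)^{k-s}$. This proves point 2. ■

### F. Proof of Theorem 6: A THRESHOLD AT ONE HALF

*Point 1.* Contraction on the two-node path with labels $a,b$ shows that $H(a,\cdot,b)$ is bounded. Since $\mu<1/2$, we can choose $\rho$ with $2\mu/\Delta<\rho<1/\Delta$. Apply point 1 of Lemma 2 with $A=L$, $m=\Delta/2$ and $X=\mathbb R^s$.

On every graph with degrees at most $\Delta$, the map $F$ is now a contraction with constant $\zeta=\Delta\rho<1$ in the norm $\max_n\|x_n\|_{l_n}$. In this norm, $F(0)$ is bounded independently of the graph. Hence $|x_n-F^d(0)_n|\le C'\zeta^d$ at the stable state, with $C'$ independent of the pattern. Since $F^d(0)_n$ depends only on $T_n^{(d)}$, the claim follows.

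*Point 2.* Choose $\eta$ with $1/(\Delta-1)<\eta<2\mu/\Delta$. There is then a positive solution of $z=(\Delta-1)\eta\tanh z$. Use the labels $\mathbb Z_3\cup\{*\}$, coded as four real numbers. For $a\in\mathbb Z_3$, put

$$h(a,x,a+1)=\eta\tanh x,\qquad h(a,x,*)=\eta\tanh z .$$

Let $h=0$ for all other pairs of labels, and extend $h$ smoothly in the label arguments.

Given a graph with degrees at most $\Delta$, put $W_{nu}=1$ if $u\in\mathrm{ne}[n]$ and $l_u=l_n+1$ in $\mathbb Z_3$, and $W_{nu}=0$ otherwise. The matrix $W+W^T$ is entrywise at most the adjacency matrix. For a nonnegative unit Perron vector $v$ of $W$,

$$\mathrm{sr}(W)=v^TWv=\tfrac12v^T(W+W^T)v\le\Delta/2 .$$

Thus $w=\sum_{j\ge0}(\eta W/\mu)^j\mathbf 1$ converges to a positive vector with $\eta Ww\le\mu w$. Since $\tanh$ is $1$-Lipschitz, $F$ is a $\mu$-contraction in the norm $\max_n|x_n|/w_n$.

Take the complete $(\Delta-1)$-ary tree of height $d+1$, and label its nodes by their depth modulo $3$. Its stable state is zero. Now relabel the leaves by $*$. Every internal node then has stable state $z$, while the unfolding tree of height $d$ at the root is unchanged. ■

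## VI. Conclusions

A non-positional GNN that is a contraction on every graph performs a finite, scheduled computation, with one update per state coordinate. This gives an exact description of the implemented functions for finite label sets, and an exact optimal success probability for random labels. In the unlabelled and randomly labelled settings, universality on graphs with at most $N$ nodes requires a state dimension linear in $N$. A degree bound removes this obstruction, but for bounded Lipschitz messages the missing coordinates must be paid for by a more sensitive output function.

Two questions remain. Theorem 6 determines the threshold for fading memory only as $\Delta\to\infty$, and leaves open the range $1/2\le\mu\le\Delta/(2\Delta-2)$. For random labels, we do not know the optimal success probability when the Lipschitz constant of $g$ may grow as a prescribed power of $\Delta/\mu$ larger than one.
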